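# Adaptive Confidence Sets for Large Covariance Matrices under Operator Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal rates for estimating a bandable covariance matrix depend on how fast its entries decay. We ask whether the data can certify the accuracy attained when the decay is unknown. For Gaussian observations with bounded spectrum and $n\le p\le n^\gamma$, we find the smallest expected radius, at decay exponent $\beta$, of a confidence ball that is honest at exponent $\alpha<\beta$. The result covers every matrix $\ell_w$ norm and both standard bandable classes. It is sharp up to constants, apart from two critical cases where it is sharp up to logarithms.

A necessary and sufficient condition for adaptation follows. Under the spectral norm adaptation is never possible. Under the $\ell_1$ norm it is possible exactly when $\beta<4\alpha/3$ for the class defined by entrywise decay, and exactly when $1<\beta<4\alpha/3$ for the class defined by tail sums, although the two classes have the same estimation rate. For the entrywise class an intermediate norm widens the range to $\beta<3\alpha/2$. Assuming the planted clique hypothesis, we also find the best exponent attainable in polynomial time over that class. Under this constraint the $\ell_1$ norm has the widest range of adaptation.

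*Key words and phrases:* Adaptation, confidence set, covariance matrix, $\ell_1$ norm, minimax lower bound, operator norm, planted clique.

## 1. Introduction

Point estimation of large bandable covariance matrices is well developed. Bickel and Levina (2008) analyzed banding. Cai, Zhang and Zhou (2010) found the minimax rate under the spectral norm, and Cai and Zhou (2012) found it under the matrix $\ell_1$ norm. Cai and Yuan (2012) attained the spectral rate without knowledge of the decay exponent; see also arXiv:2612.19313 for adaptive banding and tapering.

An adaptive estimator does not tell its user how accurate it is, since its error bound involves the unknown exponent. A related issue arose in the discussion of Cai and Zhou (2012), where Bickel, Levina, Rothman and Zhu observed that cross-validation in an operator norm need not be the best guide to the loss in that norm. In this paper we determine how well the loss can be bounded from the data by any method.

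We observe $X_1,\dots,X_n$ i.i.d. $N_p(0,\Sigma)$. Write $|x|_w$ for the vector $\ell_w$ norm and $\|A\|_w=\max_{|x|_w=1}|Ax|_w$. Fix $\rho>1$ and $M>0$, let $\mathcal W=\{\Sigma:\rho^{-1}I\preceq\Sigma\preceq\rho I\}$, and set

$$\mathcal F_\alpha=\Big\{\Sigma\in\mathcal W:\ \max_j\sum_{i:|i-j|>k}|\sigma_{ij}|\le Mk^{-\alpha}\text{ for all }k\ge1\Big\},$$

$$\mathcal H_\alpha=\big\{\Sigma\in\mathcal W:\ |\sigma_{ij}|\le M|i-j|^{-\alpha-1}\text{ for }i\ne j\big\}.$$

The symbol $\mathcal A$ stands for either $\mathcal F$ or $\mathcal H$. Throughout, $0<\alpha<\beta$, $1\le w\le\infty$ and $\gamma\ge1$ are fixed, $n$ is large, and

$$n\le p\le n^\gamma. \tag{1.1}$$

Constants, including those in $\lesssim$ and $\asymp$, do not depend on $n$ or $p$.

A confidence ball is a possibly randomized pair $(\hat\Sigma,\hat r)$. For a fixed $\eta\in(0,1/4]$, it is *honest* over $\mathcal A_\alpha$ if $\mathbb P_\Sigma(\|\hat\Sigma-\Sigma\|_w\le\hat r)\ge1-\eta$ for every $\Sigma\in\mathcal A_\alpha$. Define

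$$R_w(\mathcal A)=\inf_{(\hat\Sigma,\hat r)\text{ honest over }\mathcal A_\alpha}\ \sup_{\mathcal A_\beta}\mathbb E\,\hat r,\qquad e_w(\mathcal A)=\inf_{\hat\Sigma}\sup_{\mathcal A_\beta}\mathbb E\|\hat\Sigma-\Sigma\|_w .$$

We say that *adaptation is possible* if $R_w(\mathcal A)\lesssim e_w(\mathcal A)$. In that case a ball that is valid on the large class shrinks to the estimation rate on the small one.

The norm enters through $u=\min\{1/w,\,1-1/w\}$. Thus $u=0$ for the $\ell_1$ norm and $u=1/2$ for the spectral norm. Put $\kappa=1+2\alpha-\beta$ and

$$r_1=n^{-\frac{\alpha}{2\alpha+1}},\qquad r_2=\Big(\frac{\sqrt{\log n}}{n}\Big)^{\frac{2(\alpha+u)}{4\alpha+3}},\qquad r_3=n^{-\frac{\beta+u}{2\beta+2}},$$

$$r_4=(n\log n)^{-\frac{\alpha+u}{2\kappa}}\ \text{ if }\beta<\alpha+\tfrac14,\qquad r_4=0\ \text{ otherwise}.$$

**Theorem 1.** *Under (1.1),*

$$R_w(\mathcal H)\asymp r_1+r_2+r_3,\qquad R_w(\mathcal F)\asymp r_1+r_2+r_3+r_4,$$

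*with two exceptions that affect only the upper bounds. If $u=\alpha/(4\alpha+2)$, then $r_2$ is multiplied by $\log^2n$. For $\mathcal F$, if $\beta=1-2u$, then $r_3$ is multiplied by $\log n$. For each class the upper bounds are attained by one convex confidence set that depends on neither $\beta$ nor $w$.*

The exceptions do not prevent an exact answer to the adaptation question.

**Theorem 2.** *Under (1.1), adaptation is possible for $\mathcal H$ if and only if*

$$\beta<\frac{4\alpha(1-u)+u}{3-4u}\qquad\text{and}\qquad\beta\le2\alpha-u(2\alpha+1). \tag{1.2}$$

*It is possible for $\mathcal F$ if and only if (1.2) holds and $\beta>1-2u$.*

The range (1.2) contains some $\beta>\alpha$ only if $u<\alpha/(2\alpha+1)$. It is widest, $\beta<3\alpha/2$, at $u=\alpha/(4\alpha+2)$. For $\mathcal F$, adaptation can fail for a nearby class and succeed for a more distant one. With $w=1$ and $\alpha=0.9$, it fails at $\beta=0.95$ and succeeds at $\beta=1.1$.

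The set in Theorem 1 has exponentially many constraints. The next result gives the cost of requiring an efficient procedure. Let $r_2^*=n^{-(2\alpha+u)/(4\alpha+3)}$.

**Theorem 3.** *Under (1.1), there is a polynomial-time ball, honest over $\mathcal H_\alpha$, with*

$$\sup_{\mathcal H_\beta}\mathbb E\,\hat r\lesssim(r_1+r_2^*)\log^2n+r_3 .$$

*Under the planted clique hypothesis of Section 4, no polynomial-time ball that is honest over $\mathcal H_\alpha$ has $\mathbb E_I\hat r=O(r_2^*n^{-\epsilon})$ for any $\epsilon>0$.*

Under that hypothesis, the threshold for polynomial-time adaptation over $\mathcal H$ is therefore $\beta=\{4\alpha-u(4\alpha+1)\}/(3-2u)$, which decreases in $u$. For $\alpha=1$ the ranges are as follows.

| Norm | All procedures | Polynomial time (up to the endpoint) |
|---|---|---|
| $w=1$ | $\beta<4/3$ | $\beta<4/3$ |
| $w=6/5$ | $\beta<3/2$ | $\beta<19/16$ |
| $3/2\le w\le3$ | none | none |

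The closest earlier results concern functions. Confidence balls in $L_2$ can adapt from smoothness $\alpha$ to $2\alpha$ (Cai and Low (2006), Robins and van der Vaart (2006)), whereas confidence bands cannot adapt (Low (1997), Hoffmann and Nickl (2011)). Carpentier (2013) treats the losses in between. The link between confidence sets and testing used below comes from this literature. For bandable covariance matrices, Qiu and Chen (2012) and Butucea and Zgheib (2016) study tests based on the Frobenius norm. We know of no earlier minimax theory of adaptive confidence sets for these matrices under operator norms.

Section 2 proves the lower bounds. Section 3 constructs the confidence set and proves Theorems 1 and 2. Section 4 proves Theorem 3, Section 5 treats the inverse matrix, and Section 6 discusses the results. Technical lemmas are proved in Section 7. Transposition exchanges $w$ with its conjugate exponent, so from now on $1\le w\le2$ and $1/w=1-u$.

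## 2. Minimax Lower Bounds

Each of the four rates has its own source. The term $r_1$ comes from a hidden rank-one block, $r_2$ from a hidden column, and $r_3$ from estimating a column. The term $r_4$ arises because a sparse column allowed by $\mathcal F_\beta$ can imitate a dense column of much larger norm.

**Theorem 4.** *Under (1.1), $R_w(\mathcal A)\gtrsim r_1+r_2+r_3$, $e_w(\mathcal A)\gtrsim r_3$, and $R_w(\mathcal F)\gtrsim r_4$. If $\beta=1-2u$ and $\beta<\alpha+1/4$, then also $R_w(\mathcal F)\gtrsim r_3(\log n)^{3/4-u}$.*

We use a standard two-prior argument.

**Lemma 1.** *Let $\mathcal S_0\subset\mathcal A_\beta$ and $\mathcal S_1\subset\mathcal A_\alpha$ be at $\ell_w$ distance at least $d$. Suppose that priors $\pi_0,\pi_1$ satisfy $\pi_i(\mathcal S_i)\ge0.9$, and that the two marginal laws of the sample are within $0.1$ in total variation. Then $R_w(\mathcal A)\ge d/10$.*

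For a $k\times m$ matrix $\Theta$ with $m\le k\le n$, put

$$\Sigma(\Theta)=\begin{pmatrix}I_k&\Theta\\ \Theta^T&I_m+\Theta^T\Theta\end{pmatrix},\qquad\tau=\frac1{3\sqrt n}.$$

Our covariance matrices are block diagonal, with blocks of this form followed by an identity block. Note that $\|\Sigma(\Theta)-\Sigma(\Theta')\|_w\ge\|\Theta-\Theta'\|_w$.

**Lemma 2.** *Let $Y=\Theta+\tau G$, where $G$ has i.i.d. standard normal entries. A polynomial-time randomized map, not depending on $\Theta$, turns $Y$ into a sample whose law is within $e^{-n/2}$ in total variation of $N(0,\Sigma(\Theta))^{\otimes n}$. Moreover, there is $c_0>0$ such that the following hold for $s\in\{\alpha,\beta\}$.*

*(i) If $\max|\Theta_{ij}|\le c_0k^{-s-1}$, then $\Sigma(\Theta)\in\mathcal H_s\cap\mathcal F_s$.*

*(ii) Let $m=1$, and index the entries of $\Theta$ by their distance from the diagonal of $\Sigma(\Theta)$. If $\sum_{j\le i<2j}|\Theta_i|\le c_0j^{-s}$ for $j=1,2,4,\dots$, then $\Sigma(\Theta)\in\mathcal F_s$.*

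Since $pe^{-n/2}\to0$, we may work with the matrices $Y$ in place of the sample. Below, $c>0$ is a small constant, and $\xi,\zeta,\xi',\zeta'$ are independent uniform sign vectors of length $k$.

### 2.1. Lower bounds common to the two classes

*The term $r_1$.* Take $m=k=\lceil n^{1/(2\alpha+1)}\rceil$ and $a=ck^{-\alpha-1}$. Compare $\Theta=0$ with $\Theta=a\xi\zeta^T$. With $\lambda=a^2/\tau^2$ we have $\lambda k\le9c^2$, and

$$1+\chi^2=\mathbb E e^{\lambda\langle\xi,\xi'\rangle\langle\zeta,\zeta'\rangle}\le\mathbb E e^{\lambda^2k\langle\zeta,\zeta'\rangle^2/2}\le(1-\lambda^2k^2)^{-1/2}.$$

For small $c$, Lemma 1 applies with $d=\|\Theta\|_w=ak\asymp r_1$.

*The term $r_2$.* Take $m=1$, $k=\lceil(n/\sqrt{\log n})^{2/(4\alpha+3)}\rceil$ and $a=ck^{-\alpha-1}$. There is room for $N\ge n^{1/4}$ blocks. Under $\pi_0$ all blocks have $\Theta=0$. Under $\pi_1$ one block, chosen uniformly, has $\Theta=a\xi$. With $\lambda=a^2/\tau^2$ we have $\lambda^2k\le81c^4\log n$, so for small $c$

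$$\chi^2=N^{-1}\{(\cosh\lambda)^k-1\}\le N^{-1}e^{\lambda^2k/2}\to0 .$$

Lemma 1 applies with $d=ak^{1-u}\asymp r_2$.

*The term $r_3$.* Take $m=1$, $k=\lceil n^{1/(2\beta+2)}\rceil$ and $a=ck^{-\beta-1}$. Let $\Theta/a$ range over at least $e^{k/8}$ sign vectors with pairwise Hamming distances at least $k/4$. The resulting matrices lie in $\mathcal A_\beta$ and are separated by $d=2a(k/4)^{1-u}\asymp r_3$. The Kullback–Leibler divergence of each law of $Y$ from the law at $\Theta=0$ is at most $9c^2k/2$.

By Fano's lemma, every estimator has error at least $d/2$ with probability at least $3/4$ at one of these matrices. Hence $e_w(\mathcal A)\gtrsim r_3$. At the same matrix an honest ball has $\hat r\ge d/2$ with probability at least $1/2$, so $R_w(\mathcal A)\gtrsim r_3$.

### 2.2. The additional lower bound for $\mathcal F$

The next lemma hides a dense vector behind a sparse one. Related constructions based on moment matching appear in Lepski, Nemirovski and Spokoiny (1999) and, for tolerant testing, in Canonne et al. (2022) and Kania et al. (2025).

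**Lemma 3.** *Let $0<2a\le\delta\le\tau$. There are probability measures $\nu_0$ on $\delta\mathbb Z$ and $\nu_1$ on $\mathbb R$, and absolute constants $c_1,C>0$, such that $\nu_1(\{-a,a\})\ge c_1$,*

$$\int|z|\,d\nu_0\le\frac{Ca^2}{\delta},\qquad\int|z|\,d\nu_1\le Ca,\qquad\int z^2\,d(\nu_0+\nu_1)\le Ca^2,$$

*and the total variation distance between $\nu_0*N(0,\tau^2)$ and $\nu_1*N(0,\tau^2)$ is at most $Ce^{-\tau^2/(4\delta^2)}$.*

Suppose $\beta<\alpha+1/4$. Then $\max\{3/4,\beta+1/2\}<\kappa<\beta+1$. Let $\delta=\tau/\sqrt{8\log n}$, and let $\mathcal K$ be the set of powers of two in $[\delta^{-1/(\beta+1)},\delta^{-1/\kappa}]$. Its cardinality is of order $\log n$.

Use one block with $m=1$, indexed as in Lemma 2(ii). Under $\pi_l$, $l=0,1$, draw the entries $\Theta_i$ with $k\le i<2k$, $k\in\mathcal K$, independently from the measure $\nu_l$ of Lemma 3 with

$$a=a_k=c(\delta k^{-\beta-1})^{1/2}\le c\delta .$$

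All other entries are zero. The column has fewer than $n$ entries, so the two laws of $Y$ are within $O(n\cdot n^{-2})$ in total variation.

Consider the group sum $\sum_{k\le i<2k}|\Theta_i|$. Its mean is at most $Cc^2k^{-\beta}$ under $\pi_0$, and at most $Cck^{-\alpha}(\delta k^\kappa)^{1/2}\le Cck^{-\alpha}$ under $\pi_1$. Its variance is $O(\delta k^{-\beta})$ under both. By Chebyshev's inequality, the condition in Lemma 2(ii) fails for this group with probability $O(\delta k^\beta)$ under $\pi_0$ with $s=\beta$, and with probability $O(1/k)$ under $\pi_1$ with $s=\alpha$. Under $\pi_1$, at least $c_1k/2$ entries of the group equal $\pm a_k$, except with probability $O(1/k)$. These probabilities sum to $o(1)$ over $\mathcal K$.

An entry $\pm a_k$ is at distance $a_k$ from $\delta\mathbb Z$. Lemma 1 therefore gives

$$R_w(\mathcal F)\gtrsim\Big(\sum_{k\in\mathcal K}ka_k^w\Big)^{1/w}\asymp\sqrt\delta\,\Big(\sum_{k\in\mathcal K}k^{w(1-2u-\beta)/2}\Big)^{1/w}.$$

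The largest $k$ alone contributes $\delta^{(\alpha+u)/\kappa}\asymp r_4$. If $\beta=1-2u$, all terms are equal and $r_3=n^{-1/4}$, so the right side is of order $r_3(\log n)^{3/4-u}$. This proves Theorem 4. ∎

## 3. Optimal Confidence Sets

### 3.1. Construction

We use a dyadic partition like that of Cai and Yuan (2012). Let $K$ be the largest power of two not exceeding $n^{1/(2\alpha+1)}$. For a power of two $k$, cut $\{1,\dots,p\}$ into consecutive intervals of length $k$, the last possibly shorter, and put

$$B_k=\{(i,j):|\lceil i/k\rceil-\lceil j/k\rceil|\le1\}.$$

For $k<K$, the set $B_{2k}\setminus B_k$ is a union of products $I\times J$ of such intervals, which we call *blocks of level $k$*. They lie on four block diagonals, and $|i-j|>k$ on each of them.

For a block $I\times J$ and a power of two $m\le|J|$, let $V_m(J)$ consist of the vectors supported in $J$ with exactly $m$ nonzero entries, each equal to $\pm m^{-1/2}$. We measure the image of such a vector with the Huber function

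$$Q_t(y)=\sum_iq_t(y_i),\qquad q_t(z)=\begin{cases}tz^2,&|z|\le1/t,\\2|z|-1/t,&|z|>1/t.\end{cases}$$

The quadratic part detects weak dense signals. The linear part keeps $Q_t$ small on the sparse columns allowed by $\mathcal F_\beta$.

Let $S=(s_{ij})=n^{-1}\sum_lX_lX_l^T$. For $x\in V_m(J)$ and $i\in I$, define

$$W_i=\frac{\sqrt n\,(Sx)_i}{\sqrt{x^TSx}},\qquad\hat\omega_i=\frac{ns_{ii}-W_i^2}{n-1},\qquad T_t(x)=\sum_{i\in I}\int_0^t\frac{1-e^{\hat\omega_is^2/2}\cos(sW_i)}{s^2}\,ds .$$

Fourier statistics of this kind were used by Lepski, Nemirovski and Spokoiny (1999) and Cai and Jin (2010). For a constant $C_0$, set

$$h(k,m)=m\log(ek/m)+\log n,\qquad\Delta_t(k,m)=e^{C_0t^2}\sqrt{k\,h(k,m)} .$$

Let $\mathcal C$ be the set of $\Sigma'\in\mathcal A_\alpha$ such that $|\sigma'_{ij}-s_{ij}|\le C_0\sqrt{(\log n)/n}$ on $B_1$ and, for every block $I\times J$ of every level $k$,

$$\|(\Sigma'-S)_{I'\times J'}\|_2\le C_0\sqrt{h(k,m)/n}, \tag{3.1}$$

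$$Q_t(\sqrt n\,\Sigma'_{I\times J}\,x)\le C_0\{T_t(x)+\Delta_t(k,m)\}. \tag{3.2}$$

Here (3.1) is required for all $1\le m\le k$ and all $I'\subset I$, $J'\subset J$ of size at most $m$. Condition (3.2) is required for all powers of two $m\le|J|$, all $x\in V_m(J)$, and all integers $1\le t\le\log n$.

The set $\mathcal C$ is compact and convex. Let $\hat\Sigma$ be its element of least Frobenius norm, and let $\hat r=\max_{\Sigma'\in\mathcal C}\|\Sigma'-\hat\Sigma\|_w$. If $\mathcal C$ is empty, take $(\hat\Sigma,\hat r)=(I,0)$.

**Lemma 4.** *There is a constant $C_0$ such that, for each $\Sigma\in\mathcal A_\alpha$, the following event $\mathcal E$ has probability at least $1-1/n$: $\Sigma\in\mathcal C$, and for all the indices in (3.2),*

$$T_t(x)\le C_0Q_t(\sqrt n\,\Sigma_{I\times J}\,x)+\Delta_t(k,m).$$

The ball is therefore honest, simultaneously for all $w$.

### 3.2. The size of the confidence set

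**Theorem 5.** *Under (1.1), $\sup_{\mathcal A_\beta}\mathbb E\,\hat r$ satisfies the upper bounds of Theorem 1.*

Let $k_0=n^{1/(2\beta+2)}$. For $\Sigma'\in\mathcal C$ and a block $I\times J$, write $A=\Sigma_{I\times J}$ and $D=(\Sigma'-\Sigma)_{I\times J}$. The main tool combines (3.1), (3.2) and membership of $\mathcal A_\alpha$.

**Lemma 5.** *Fix $\theta\in(2u,1]$ and $c>0$. On $\mathcal E$, consider a block of level $k>k_0$, a vector $x\in V_m(J)$, an integer $1\le t\le\log n$, and a number $E\ge Q_t(\sqrt nAx)+\Delta_t(k,m)$. If $t=1$ or $E\le kn^{-c}$, then*

$$m^{u-1/2}|Dx|_w\lesssim\Big(\frac mk\Big)^uk^{-\alpha(1-\theta)}g^\theta,\qquad g=\frac{\min\{\sqrt{kE/t},\,k\}}{\sqrt{nm}} . \tag{3.3}$$

**Proof of Theorem 5.** The class $\mathcal A_\alpha$ is bounded in every $\ell_w$ norm, so $\mathcal E^c$ contributes $O(1/n)$ to $\mathbb E\hat r$. It suffices to bound $\|\Sigma'-\Sigma\|_w$ on $\mathcal E$ for $\Sigma\in\mathcal A_\beta$ and $\Sigma'\in\mathcal C$. All sums over $k$ and $m$ run over powers of two.

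*Step 1: reduction to sign vectors.* The parts of $\Sigma'-\Sigma$ on $B_1$ and outside $B_K$ are symmetric and have $\ell_1$ norm $O(r_1)$. Hence

$$\|\Sigma'-\Sigma\|_w\lesssim r_1+\sum_{k<K}\ \max_{\text{blocks of level }k}\|D\|_w . \tag{3.4}$$

By (3.1) with $m=k$,

$$\|D\|_w\le k^{1/2-u}\|D\|_2\lesssim k^{1/2-u}\sqrt{(k+\log n)/n}. \tag{3.5}$$

Thus the levels $k\le k_0$ contribute $O(r_3)$. If $u=1/2$, summing (3.5) over all levels gives $O(r_1)$ and completes the proof. Assume from now on that $u<1/2$ and $k>k_0$.

Let $|z|_w\le1$. Sort its entries by magnitude and split them into groups of sizes $m=1,2,4,\dots$, the last possibly incomplete. Entries in the group indexed by $m$ are at most $m^{-1/w}$ in magnitude. That group is therefore $m^{u-1/2}$ times a convex combination of elements of $V_m(J)$. It follows that

$$\|D\|_w\le\sum_{m\le k}b(k,m),\qquad b(k,m)=\max m^{u-1/2}|Dx|_w,$$

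where the maximum is over blocks of level $k$ and $x\in V_m(J)$.

Over $\mathcal H_\beta$ we have $Q_1(\sqrt nAx)\le n|Ax|_2^2\lesssim nmk^{-2\beta-1}$. Over $\mathcal F_\beta$ we have $Q_t(\sqrt nAx)\le2\sqrt n|Ax|_1\lesssim\sqrt{nm}\,k^{-\beta}$ for every $t$. Also $h(k,m)\lesssim m\log(ek/m)$, because $k>k_0$. Hence Lemma 5 with $t=1$ holds with $g\lesssim\max\{g_1,g_2\}$, where

$$g_1=\sqrt{\frac kn}\Big(\frac km\log\frac{ek}m\Big)^{1/4},\qquad g_2=k^{-\beta}\min\Big\{\Big(\frac{m_k}m\Big)^s,\Big(\frac{m_k}m\Big)^{1/2}\Big\}.$$

Here $m_k=(k/k_0)^{2\beta+2}$, with $s=0$ for $\mathcal H$ and $s=1/4$ for $\mathcal F$. Let $b_i$ be the right side of (3.3) with $g_i$ in place of $g$. Then $b\lesssim b_1+b_2$, and $\theta$ may be chosen separately in the two terms.

*Step 2: the noise term.* We have

$$b_1=(m/k)^{u-\theta/4}\{\log(ek/m)\}^{\theta/4}\,k^{-\alpha}\big(k^{\alpha+1/2}/\sqrt n\big)^\theta .$$

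Put $u_c=\alpha/(4\alpha+2)$.

If $u>u_c$, choose $\max\{2u,4u_c\}<\theta<\min\{4u,1\}$. The sum over $m$ is of the order of the term $m=k$, and the remaining power of $k$ is positive. The total is $O(K^{-\alpha})=O(r_1)$.

If $u<u_c$, let $k_1=(n/\sqrt{\log n})^{2/(4\alpha+3)}$. For $\theta>4u$,

$$\sum_mb_1\lesssim k^{-\alpha-u}(k/k_1)^{\theta(\alpha+3/4)} .$$

Use $\theta=1$ for $k\le k_1$, and $4u<\theta<(\alpha+u)/(\alpha+3/4)$ for $k>k_1$. This interval is nonempty because $u<u_c$. The terms decay geometrically on both sides of $k_1$, so the total is $O(k_1^{-\alpha-u})=O(r_2)$.

If $u=u_c$, the choice $\theta=4u$ gives $b_1\lesssim r_2$ for each of the $O(\log^2n)$ pairs $(k,m)$.

*Step 3: the signal term when $u\ge s$.* This case covers $\mathcal H$ for all $u$, and $\mathcal F$ for $u\ge1/4$. Take $\theta=1$. Then $b_2$ is nondecreasing in $m$ up to $m_k$ and decays geometrically afterwards, so

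$$\sum_mb_2\lesssim k^{-\beta(1-2u)}(k/n)^u\log(2m_k).$$

If $u<\beta/(2\beta+1)$, the power of $k$ is negative and the sum over $k>k_0$ is $O(r_3)$. Otherwise the sum is $O(r_1K^{-(\beta-\alpha)(1-2u)}\log^2n)=O(r_1)$.

*Step 4: the signal term for $\mathcal F$ when $u<1/4$.* Let $k_*=n^{1/(2\beta+1)}$. For $k>k_*$ we have $g_2\le g_1$, so Step 2 suffices. For $k_0<k\le k_*$,

$$b_2\le m^{u-\theta/4}k^{-\alpha-u}\big(k^\kappa/\sqrt n\big)^{\theta/2}. \tag{3.6}$$

With $\theta=1$, the sum over $m$ is $O(n^{-1/4}k^{(1-2u-\beta)/2})$, and this expression equals $r_3$ at $k=k_0$. Three cases follow at once.

- If $\beta>1-2u$, the total is $O(r_3)$.
- If $\beta=1-2u$, the total is $O(r_3\log n)$.
- If $\beta<1-2u$ and $\beta\ge\alpha+1/4$, the total is $O(k_*^{3/4-u}/\sqrt n)$. This is $O(r_2)$, since $k_*\le n^{2/(4\alpha+3)}$.

It remains to treat $\beta<\min\{1-2u,\alpha+1/4\}$.

Suppose first that $2u\kappa\ge\alpha+u$. Then $u>u_c$. With $\theta=4u$, the bound (3.6) is free of $m$ and nondecreasing in $k$. At $k_*$ it is of order $r_1(k_*/K)^{u(4\alpha+2)-\alpha}$, which is smaller than $r_1$ by a power of $n$. The total is $O(r_1)$.

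Suppose finally that $2u\kappa<\alpha+u$. Put $k_2(t)=(t\sqrt n)^{1/\kappa}$. In (3.6) use $\theta=1$ for $k\le k_2(1)$, and $4u<\theta<2(\alpha+u)/\kappa$ for larger $k$. For some $c'>0$, this bounds $b_2$ by the case $t=1$ of

$$k_2(t)^{-\alpha-u}\Big(m\max\Big\{\frac k{k_2(t)},\frac{k_2(t)}k\Big\}\Big)^{-c'}. \tag{3.7}$$

Fix a small $\epsilon>0$. By (3.7), the pairs with $m>n^\epsilon$ or $k/k_2(1)\notin[n^{-\epsilon},n^\epsilon]$ contribute $o(r_4)$.

For the other pairs we use a larger $t$. Since $\beta+1/2<\kappa<\beta+1$, both $k_2(1)/k_0$ and $k_*/k_2(1)$ are positive powers of $n$. For small $\epsilon$ there is thus a $c>0$ such that these pairs satisfy

$$n^c\sqrt{k\,h(k,m)}\le\sqrt{nm}\,k^{-\beta}\le kn^{-2c}.$$

Choose an integer $t\asymp\sqrt{\log n}$ with $e^{C_0t^2}\le n^c$. Lemma 5 applies with $E\asymp\sqrt{nm}\,k^{-\beta}$. It bounds $b(k,m)$ by a constant times (3.6) with $t\sqrt n$ in place of $\sqrt n$, and hence by a constant times (3.7). The sum is $O(k_2(t)^{-\alpha-u})=O(r_4)$. ∎

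Theorems 4 and 5 together prove Theorem 1.

### 3.3. The range of adaptation

We first bound the benchmark $e_w(\mathcal A)$. The Riesz–Thorin theorem gives

$$\|D\|_w\le\|D\|_1^{1-2u}\|D\|_2^{2u}. \tag{3.8}$$

Construct $\hat\Sigma$ with $\beta$ in place of $\alpha$. The levels $k\le k_0$ contribute $O(r_3)$ by (3.5). A level $k>k_0$ contributes $O(k^{-\beta(1-2u)}(k/n)^u)$ by (3.8). The remaining parts contribute $O(n^{-\beta/(2\beta+1)})$. Summing, and using Theorem 4, we obtain

$$e_w(\mathcal A)\asymp r_3\ \text{ if }u<\frac\beta{2\beta+1},\qquad e_w(\mathcal A)\lesssim n^{-\frac\beta{2\beta+1}}\log n\ \text{ otherwise}. \tag{3.9}$$

For $1<w<2$ this is smaller than the tapering bound given by Sun and Zhang in the discussion of Cai and Zhou (2012), so that bound cannot serve as the benchmark.

**Proof of Theorem 2.** If $u\ge\beta/(2\beta+1)$, then $e_w(\mathcal A)=o(r_1)$ and adaptation is impossible. The second condition in (1.2) also fails in this case.

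Otherwise $e_w(\mathcal A)\asymp r_3$. The second condition in (1.2) is equivalent to $r_1\lesssim r_3$. If the first condition holds, $r_2$ is smaller than $r_3$ by a power of $n$, and if it fails, $r_2/r_3\to\infty$. Theorem 1 now gives the claim for $\mathcal H$ and the necessity of (1.2) for $\mathcal F$.

Assume (1.2) and consider $\mathcal F$. The first condition can be written as $4(\beta-\alpha)(1-u)<\beta+u$. If $\beta\ge\alpha+1/4$, it forces $\beta>1-2u$, and adaptation is possible because $r_4=0$. If $\beta<\alpha+1/4$, then

$$\frac{\alpha+u}{2\kappa}-\frac{\beta+u}{2\beta+2}=\frac{(\beta-\alpha)(\beta+2u-1)}{2\kappa(\beta+1)} .$$

So $r_4=o(r_3)$ when $\beta>1-2u$, and $r_4/r_3\to\infty$ when $\beta<1-2u$. When $\beta=1-2u$, the last assertion of Theorem 4 rules out adaptation. ∎

## 4. Confidence Balls in Polynomial Time

As is customary in reductions to Gaussian problems, algorithms may use real arithmetic and draw Gaussian and uniform variables.

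**Planted clique hypothesis.** For every $\epsilon\in(0,1/2)$, consider testing the random graph $G(N,1/2)$ against the same graph with a clique planted on $\lfloor N^{1/2-\epsilon}\rfloor$ random vertices. For every randomized polynomial-time test, the sum of the two error probabilities has lower limit at least $1/2$ as $N\to\infty$.

**Proof of Theorem 3.**

(I) *Upper bound.* In the definition of $\mathcal C$, keep (3.1) only for the full blocks with $m=k$, and (3.2) only for $m=t=1$. This leaves polynomially many convex constraints. When they are feasible, convex programming finds in polynomial time a matrix $\hat\Sigma$ satisfying them up to an arbitrarily small polynomial error, which does not affect the bounds below. Otherwise take $\hat\Sigma=I$.

Let $\hat E_k$ be the positive part of the largest retained right side of (3.2) at level $k$. Put

$$\hat g_k=\min\Big\{k^{-\alpha},\ \frac{(k\hat E_k)^{1/2}+\hat E_k}{\sqrt n},\ \sqrt{\frac{k(k+\log n)}n}\Big\},$$

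$$\hat r=C\Big\{r_1+\sum_{k<K}\hat g_k^{\,1-2u}\Big(\frac{k+\log n}n\Big)^u\Big\}.$$

For $y\in\mathbb R^k$ we have $|y|_1\le\sqrt{kQ_1(y)}+Q_1(y)$. Thus, on $\mathcal E$, every block $D$ of $\hat\Sigma-\Sigma$ of level $k$ has $\|D\|_1\lesssim\hat g_k$. By (3.4) and (3.8), the ball is honest when $C$ is large.

Let $\Sigma\in\mathcal H_\beta$. The levels $k\le k_0$ contribute $O(r_3)$ to $\hat r$. For $k>k_0$, on $\mathcal E$, we have $\hat E_k\lesssim nk^{-2\beta-1}+\sqrt{k\log n}\lesssim k$, and so

$$\hat g_k\lesssim k^{-\beta}+(\log n)^{1/4}\min\{k^{-\alpha},k^{3/4}/\sqrt n\}.$$

The first term contributes $O(r_3+r_1\log n)$. For the second, $\min\{k^{-\alpha},k^{3/4}/\sqrt n\}^{1-2u}(k/n)^u$ is largest at $k=n^{2/(4\alpha+3)}$ or at $k=K$, where it is of order $r_2^*$ and $r_1$ respectively. There are $O(\log n)$ levels, and $\hat r\lesssim\log n$ on $\mathcal E^c$. The upper bound follows.

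(II) *Lower bound.* The use of planted clique for covariance problems goes back to Berthet and Rigollet (2013). We combine the Gaussianization of Ma and Wu (2015) with a random rotation, as in Brennan, Bresler and Huleihel (2018). No efficient way of evaluating $\|\hat\Sigma-I\|_w$ is available for general $w$, so our test will use only the radius.

Suppose an honest polynomial-time ball has $\mathbb E_I\hat r=O(r_2^*n^{-\epsilon})$, where we may assume $\epsilon<1/2$. Given a graph on $2k$ vertices, put $n=\lceil k^{2\alpha+3/2}\rceil$, $m=\lfloor(2k)^{1/2-\epsilon}\rfloor$ and $\mu=1/\log k$. Take the $k\times k$ adjacency matrix between the two halves of the vertex set. If a clique is present, it meets the halves in sets $P$ and $P'$, both of size between $m/4$ and $m$ with probability tending to one.

Let $\phi$ be the standard normal density and

$$f(z)=\{\phi(z-\mu)-\phi(z)\}\,1\{|z-\mu/2|\le1/(2\mu)\}.$$

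Then $\int f=0$ and $|f|\le\phi$. By rejection sampling, replace each entry $1$ with a draw from $\phi+f$ and each entry $0$ with a draw from $\phi-f$. A fair bit becomes $N(0,1)$. A planted entry becomes $N(\mu,1)$ up to total variation $e^{-c\log^2k}$.

Multiply the matrix on the left by $\tau O$, where $O$ is an independent Haar orthogonal matrix. Up to total variation $o(1)$, the result is $Y=\Theta+\tau G$ with $G$ independent of $\Theta$. Without a clique $\Theta=0$. With a clique,

$$\Theta=\tau\mu\,v\,1_{P'}^T,\qquad v=O1_P .$$

Apply Lemma 2 and compute $(\hat\Sigma,\hat r)$ from the resulting sample.

Consider the planted case. The vector $v$ is uniform on the sphere of radius $|P|^{1/2}$. With probability tending to one, $|v|_\infty\le3\sqrt{m(\log k)/k}$, and at least $k/2$ coordinates are *large*, meaning $|v_i|\ge\frac14\sqrt{m/k}$. Then $\max|\Theta_{ij}|=o(k^{-\alpha-1})$, so the covariance matrix $\Sigma$ lies in $\mathcal H_\alpha$.

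Condition on $P$, $P'$ and the magnitudes $|v_i|$. The signs of $v$ are uniform, and their mutual information with $Y$ is at most $\mu^2m^2/2=o(k)$. A fixed sign vector agrees with them on more than two thirds of the large coordinates with probability at most $e^{-k/36}$. Let $\hat\Theta$ be the block of $\hat\Sigma$ in the position of $\Theta$. By Fano's inequality, with probability tending to one, $\hat\Theta1_{P'}$ fails to have the sign of $v$ on at least $k/6$ large coordinates. On that event

$$\|\hat\Sigma-\Sigma\|_w\ge\frac{|(\hat\Theta-\Theta)1_{P'}|_w}{|1_{P'}|_w}\ge d:=c\,\tau\mu\,m^{1/2+u}k^{1/2-u}\gtrsim\frac{r_2^*k^{-\epsilon}}{\log k}.$$

By honesty, $\hat r\ge d$ with probability at least $1-\eta-o(1)$.

Without a clique, $\Sigma=I$ and $\mathbb E_I\hat r=o(d)$, so $\mathbb P(\hat r\ge d)\to0$. The test $1\{\hat r\ge d\}$ therefore has total error at most $1/4+o(1)$. This contradicts the hypothesis. ∎

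## 5. Confidence Sets for the Inverse Covariance Matrix

Fix $M_1>1$. Following Cai and Zhou (2012), intersect each parameter space with $\{\Sigma:\|\Sigma^{-1}\|_1\le M_1\}$, and define $R_w$ and $e_w$ with $\Sigma^{-1}$ as the target.

**Theorem 6.** *Under (1.1), the rates in Theorem 1, with the same two exceptions, and the characterization in Theorem 2 hold for $\Sigma^{-1}$.*

**Proof.** On these classes both $\|\Sigma\|_w$ and $\|\Sigma^{-1}\|_w$ are bounded. The identity $\Sigma_1^{-1}-\Sigma_2^{-1}=\Sigma_1^{-1}(\Sigma_2-\Sigma_1)\Sigma_2^{-1}$ then gives

$$\|\Sigma_1^{-1}-\Sigma_2^{-1}\|_w\asymp\|\Sigma_1-\Sigma_2\|_w .$$

For the upper bounds, including (3.9), intersect $\mathcal C$ with the restricted class and invert its elements. The lower bounds of Section 2 use only distances between matrices with $\|\Sigma-I\|_1=o(1)$, and these matrices belong to the restricted classes for large $n$. ∎

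## 6. Discussions

Any data-driven upper bound on the loss of an estimator defines a confidence ball. The lower bounds of this paper therefore apply to error assessments based on cross-validation or the bootstrap. Under the spectral norm, an assessment that is valid over $\mathcal A_\alpha$ must have expected size of order at least $n^{-\alpha/(2\alpha+1)}$, even at $\Sigma=I$. Under the $\ell_1$ norm, a valid assessment can improve on the worst-case rate by a power of $n$. This is a statistical reason for using the $\ell_1$ norm, beyond the ease of computing it.

The sparse classes $\mathcal G_q$ of Cai and Zhou (2012) behave differently. The proof of their Theorem 2 compares the identity with a mixture at total variation distance $o(1)$ from it. Under their conditions, the argument of Lemma 1 shows that an honest $\ell_1$ ball has the worst-case order of radius already at the identity.

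The lower bound on the eigenvalues in $\mathcal W$ is not essential for Theorems 1–3. Adding independent $N(0,I)$ noise to the observations enforces such a bound and leaves differences of covariance matrices unchanged. Normality, on the other hand, is used in Lemma 4. We have not treated non-Gaussian data or dimensions beyond (1.1). The exact logarithms in the two critical cases, and the polynomial-time rates over $\mathcal F_\alpha$ for $1<w<2$, also remain open.

## 7. Proofs of Technical Lemmas

**Proof of Lemma 1.** Under $\pi_1$ an honest ball meets $\mathcal S_1$ with probability at least $0.9-\eta$. Under $\pi_0$ it therefore does so with probability at least $0.8-\eta$. Under $\pi_0$, the event that $\Sigma\in\mathcal S_0$ and the ball contains $\Sigma$ has probability at least $0.9-\eta$. Both events occur with probability at least $0.7-2\eta\ge0.2$, and then $\hat r\ge d/2$. Hence $\mathbb E[\hat r\,1\{\Sigma\in\mathcal S_0\}]\ge d/10$. ∎

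**Proof of Lemma 2.** Draw independent standard Gaussian matrices $U$ of size $n\times k$ and $G'$ of size $n\times m$. Since $k\le n$, we have $\|U\|_2\le3\sqrt n$ except with probability $e^{-n/2}$. On that event put

$$V=UY+(I-\tau^2UU^T)^{1/2}G',$$

and otherwise put $V=0$. Given such a $U$, the matrix $V-U\Theta$ has i.i.d. standard normal entries. This is the conditional law of the last $m$ columns of a sample from $N(0,\Sigma(\Theta))$, given the first $k$. The rows of $(U,V)$ are the required sample.

In (i), with $c_0\le1$, every entry of $\Sigma(\Theta)-I$ is at most $c_0k^{-s-1}$ in magnitude, and the matrix has at most $2k$ rows. In (ii), summing over groups gives $\sum_{i>l}|\Theta_i|\le Cc_0l^{-s}$ for all $l\ge1$. In both cases $\|\Sigma(\Theta)-I\|_1\le Cc_0$. The claims follow for small $c_0$. ∎

**Proof of Lemma 3.** Let $b=a/\delta\le1/2$. Let $\chi$ be a fixed smooth even function that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Extend $F(s)=\chi(s)(\cos bs-1)$ from $[-\pi,\pi]$ periodically. The function $F$ and its first four derivatives are $O(b^2)$. Hence $F(s)=\sum_jf_je^{ijs}$, with real coefficients satisfying

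$$|f_j|\le Cb^2(1+|j|)^{-4},\qquad\sum_jf_j=F(0)=0 .$$

Let $\lambda_+$ and $\lambda_-$ be the positive and negative parts of the signed measure with mass $f_j$ at $j\delta$. They have the same total mass $z_0=O(b^2)$, first absolute moments $O(a^2/\delta)$, and second moments $O(a^2)$. Writing $[x]$ for the unit mass at $x$, put

$$\nu_0=\frac{[0]+\lambda_+}{1+z_0},\qquad\nu_1=\frac{\frac12[a]+\frac12[-a]+\lambda_-}{1+z_0}.$$

The mass and moment bounds follow.

The Fourier transform of $\nu_0-\nu_1$ is $\{1+F(\delta s)-\cos as\}/(1+z_0)$, which vanishes for $|s|\le1/\delta$. Let $\varphi$ be the difference of the two smoothed densities after the variable is divided by $\tau$. Both $|\hat\varphi(s)|$ and $|\hat\varphi'(s)|$ are at most $C(1+|s|)e^{-s^2/2}1\{|s|\ge\tau/\delta\}$. By the Cauchy–Schwarz inequality and Plancherel's identity,

$$\int|\varphi|\lesssim\Big\{\int(1+x^2)\varphi(x)^2dx\Big\}^{1/2}\lesssim e^{-\tau^2/(4\delta^2)}.\qquad∎$$

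**Proof of Lemma 4.** Let $z=C'h(k,m)$ for a large constant $C'$. Since $h(k,m)\le K+\log n$, we have $z=o(n)$.

The standard Wishart deviation bound states that a principal submatrix of $S-\Sigma$ of size at most $2m$ has spectral norm at most $C\rho\sqrt{(m+z)/n}$, except with probability $2e^{-z}$, provided $m+z\le n$. A block has at most $(ek/m)^{2m}$ pairs $(I',J')$, and the number of blocks and values of $m$ is polynomial in $n$. A union bound shows that $\Sigma$ satisfies (3.1), and likewise the constraint on $B_1$, except with probability $1/(2n)$.

Now fix a block, $x$ and $t$. Let $Z=(x^TX_l)_{l\le n}$ and $v=x^T\Sigma x\in[\rho^{-1},\rho]$. Regress the variables in $I$ on $Z$. Conditionally on $Z$,

$$W\sim N(\mu,\Omega),\qquad\mu=\frac{|Z|_2}{v}Ax,\qquad\Omega=\Sigma_{I\times I}-\frac{Ax(Ax)^T}{v}\preceq\rho I,$$

and $(n-1)\hat\omega_i/\Omega_{ii}\sim\chi^2_{n-1}$. Define

$$G_t(y,\omega)=\int_0^t\{1-e^{\omega s^2/2}\cos sy\}s^{-2}\,ds .$$

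The normal characteristic function gives $\mathbb E[G_t(W_i,\Omega_{ii})\mid Z]=G_t(\mu_i,0)$. Moreover, with absolute constants,

$$G_t(y,0)=|y|\int_0^{t|y|}\frac{1-\cos s}{s^2}\,ds\asymp q_t(y).$$

For $\omega\ge0$,

$$|\partial_yG_t|\le\Big|\int_0^t\frac{\sin sy}s\,ds\Big|+\int_0^t\frac{e^{\omega s^2/2}-1}s\,ds\le3e^{\omega t^2/2},\qquad|\partial_\omega G_t|\le te^{\omega t^2/2}.$$

By Gaussian concentration for Lipschitz functions, $\sum_iG_t(W_i,\Omega_{ii})$ is within $3e^{\rho t^2/2}\sqrt{2\rho kz}$ of its conditional mean, except with probability $2e^{-z}$.

By chi-squared tail bounds, $\max_i|\hat\omega_i-\Omega_{ii}|\le C\rho\sqrt{z/n}\le\rho$ and $1/2\le|Z|_2^2/(nv)\le2$, except with probability $2(k+1)e^{-z}$. Replacing $\Omega_{ii}$ by $\hat\omega_i$ then changes the sum by at most $Ckte^{\rho t^2}\sqrt{z/n}\le Cte^{\rho t^2}\sqrt{kz}$. For large $C_0$ we obtain

$$\Big|T_t(x)-\sum_iG_t(\mu_i,0)\Big|\le\Delta_t(k,m).$$

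On the same event, $\mu$ is a multiple of $\sqrt nAx$ by a factor between $(2\rho)^{-1/2}$ and $(2\rho)^{1/2}$. Thus $\sum_iG_t(\mu_i,0)\asymp Q_t(\sqrt nAx)$. This gives both (3.2) at $\Sigma$ and the stated upper bound on $T_t(x)$. Finally $|V_m(J)|\le e^{2h(k,m)}$, so for large $C'$ a union bound over all indices costs at most $1/(2n)$. ∎

**Proof of Lemma 5.** Put $y=\sqrt nDx$. We use three bounds.

First, $q_t(a-b)\le2q_t(a)+2q_t(b)$, so (3.2) and Lemma 4 give $Q_t(y)\le CE$ for some $C\ge1$.

Second, both $\Sigma$ and $\Sigma'$ satisfy (3.1). Since $k>k_0$, for $m\le r\le k$ and every set $L$ of at most $r$ coordinates,

$$|y_L|_2^2\lesssim r\log(ek/r). \tag{7.1}$$

Third, both matrices lie in $\mathcal A_\alpha$, so $|y|_1\lesssim\sqrt{nm}\,k^{-\alpha}$.

Let $v=u/\theta<1/2$ and $1/w'=1-v$. We claim that

$$k^v|y|_{w'}\lesssim\min\{\sqrt{kE/t},\,k\}. \tag{7.2}$$

The bound by $k$ follows from $k^v|y|_{w'}\le\sqrt k\,|y|_2$ and (7.1) with $r=k$.

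For the other bound, write $y=y'+y''$, where $y'$ keeps the coordinates of magnitude at most $1/t$. Then $|y'|_2^2\le CE/t$, so $k^v|y'|_{w'}\lesssim\sqrt{kE/t}$. Each nonzero coordinate of $y''$ contributes at least $1/t$ to $Q_t(y)$. Hence $y''$ has at most $r=\min\{\lceil CtE\rceil,k\}$ nonzero coordinates, and $r\ge m$ because $E\ge\sqrt{km}$. By (7.1),

$$k^v|y''|_{w'}\le k^vr^{1/2-v}|y''|_2\lesssim\sqrt{kE/t}\ \Big[t\,(r/k)^{1/2-v}\sqrt{\log(ek/r)}\Big].$$

The bracket is bounded if $t=1$. It is also bounded if $E\le kn^{-c}$, since $t\le\log n$. This proves (7.2).

Since $1/w=(1-\theta)+\theta/w'$, Hölder's inequality gives

$$|y|_w\le|y|_1^{1-\theta}|y|_{w'}^\theta\lesssim\sqrt{nm}\,k^{-u}k^{-\alpha(1-\theta)}g^\theta .$$

Multiplying by $m^{u-1/2}/\sqrt n$ yields (3.3). ∎

## References

*Adaptive banding and tapering estimation for high-dimensional covariance matrices under operator norm* (2026). arXiv:2612.19313.

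Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *Proc. COLT.*

Bickel, P. J. and Levina, E. (2008). Regularized estimation of large covariance matrices. *Ann. Statist.* **36**, 199–227.

Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *Proc. COLT.*

Butucea, C. and Zgheib, R. (2016). Sharp minimax tests for large covariance matrices and adaptation. *Electron. J. Statist.* **10**.

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* **38**.

Cai, T. T. and Low, M. G. (2006). Adaptive confidence balls. *Ann. Statist.* **34**.

Cai, T. T. and Yuan, M. (2012). Adaptive covariance matrix estimation through block thresholding. *Ann. Statist.* **40**.

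Cai, T. T., Zhang, C.-H. and Zhou, H. H. (2010). Optimal rates of convergence for covariance matrix estimation. *Ann. Statist.* **38**, 2118–2144.

Cai, T. T. and Zhou, H. H. (2012). Minimax estimation of large covariance matrices under $\ell_1$-norm (with discussion). *Statist. Sinica* **22**, 1319–1378.

Canonne, C., Jain, A., Kamath, G. and Li, J. (2022). The price of tolerance in distribution testing. *Proc. COLT.*

Carpentier, A. (2013). Honest and adaptive confidence sets in $L_p$. *Electron. J. Statist.* **7**.

Hoffmann, M. and Nickl, R. (2011). On adaptive inference and confidence bands. *Ann. Statist.* **39**.

Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. Preprint.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* **25**.

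Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.* **43**.

Qiu, Y. and Chen, S. X. (2012). Test for bandedness of high-dimensional covariance matrices and bandwidth estimation. *Ann. Statist.* **40**.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* **34**.
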